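# Link-Free Minimax Estimation of Coefficient Images with Latent Scores and Subject-Specific Links

Claude

*Autonomous unpublished manuscript*

*Abstract:* We study a single-index varying coefficient model for images in which the scores are latent and every subject may have its own unknown link. There are $K$ coefficient images, with $K$ fixed, of Hölder smoothness $r>1+d/2$ on a domain of dimension $d\ge2$. Each of $n$ subjects is observed at $m$ uniformly sampled locations with conditionally independent errors. We assume that the links have Hölder continuous derivatives, that the Jacobian of the coefficient images has rank at least two, and that a positive fraction of subjects have continuously distributed scores and nonflat links. For every $m\ge2K$, we estimate the span of the coefficient images, modulo constants, at the rate $(nm)^{-r/(2r+d)}$, without estimating any link or score. This rate cannot be improved even if the scores are observed and all links are the identity. We also construct a finite-sample confidence set whose radius has this order. Identification can fail when $m\le K-2$, and it can fail for every $m$ when $d=1$.

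*Key words and phrases:* Functional principal component, Incidental parameters, Minimax rate, Neuroimaging data analysis, Unknown link function.

## 1. Introduction

Imaging genetic studies seek the spatial patterns through which a few latent traits act on the brain. The traits are unobserved, and their effect on an image need not be linear. The functional joint model of Zhong, Song, and Zhu (ZSZ hereafter) accommodates both features. It extracts nonlinear principal component scores from genetic curves and relates them to an image through coefficient functions and an unknown link. Their Theorem 3 gives a convergence rate for the coefficient functions, provided that the errors in the estimated scores and link are negligible. They close by asking for estimation that bypasses the link, for optimal rates, and for inference.

These questions present two main difficulties. First, the scores are incidental parameters (Neyman and Scott, 1948). Their estimation errors pass through a nonlinear function and produce a bias that does not average out over subjects. Second, the link may be rougher than the coefficient images, and it may differ between subjects. Magnetic resonance intensities, for example, have no fixed scale across scans (Nyúl and Udupa, 1999). Each subject then carries an infinite-dimensional nuisance parameter.

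Existing theory does not cover this combination. Optimal rates from sparse to dense sampling are available for linear functional principal component analysis (Hall et al., 2006; Yan and Yao, 2026). For nonlinear factor models, the results of Chen et al. (2021) and Huang and Gu (2026) use a known link. Bonhomme et al. (2026) remove incidental parameter bias to any fixed order, given a parametric likelihood and increasingly accurate nuisance estimates. For unknown links shared by all samples, Lyu and Fu (2022) establish subspace identification, and Wang, Zhang, and Shi establish consistency. We know of no optimal rate, or even identification result, for nonparametric components with latent scores, subject-specific links, and boundedly many observations per subject.

We consider observations
$$Y_{ij}=x_i(S_{ij})+\epsilon_{ij},\qquad x_i(s)=f_i\{\zeta_i^Tg(s)\},\qquad i\le n,\ j\le m,\tag{1.1}$$
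where $g=(g_1,\dots,g_K)^T$ contains the coefficient images, $\zeta_i\in\mathbb R^K$ is latent, and $f_i$ is unknown. With a common link, (1.1) is the single-index case of the image model of ZSZ after its linear covariate term is removed. It is also their nonlinear principal component model, truncated and with the mean removed, on an image domain.

Under the conditions of Section 2, our contribution has three parts. First, $2K$ observations per subject identify the span of $g$ modulo constants, whereas $K-2$ need not. Second, from $2K$ observations onward, neither the links nor the scores affect the minimax rate. Third, the same estimating equations give honest confidence sets of optimal order.

Several ingredients have antecedents. Integration by parts removes a link in average derivative estimation (Stoker, 1986). Invariance of gradient directions under intensity changes is used in image registration (Haber and Modersitzki, 2006) and subspace learning (Tzimiropoulos et al., 2012). Determinants eliminate latent points in multiview geometry (Hartley and Schaffalitzky, 2009), and moment conditions free of individual effects are the aim of functional differencing (Bonhomme, 2012). Our main work is to prove that the resulting equations determine the span of $g$, with a Lipschitz inverse in $L^2$.

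Section 2 gives the conditions and identification results, Section 3 the estimator, and Section 4 its properties. Section 5 discusses limitations. All proofs are in the Appendices.

## 2. Model Setup

### 2.1 Conditions

Let $\mathcal D\subset\mathbb R^d$, $d\ge2$, be a bounded connected Lipschitz domain of volume one. It may be nonconvex and have holes. Fix $K\ge2$, $r>1+d/2$, $\beta>1$, and $M\ge1$. Constants $c,C>0$ depend only on $(\mathcal D,K,r,\beta,M)$.

Write $\|\cdot\|_2$ and $\langle\cdot,\cdot\rangle$ for the norm and inner product of $L^2(\mathcal D)$. Let $\|h\|_{C^r}$ be the least Hölder norm of an extension of $h$ to the whole space. Values are measured in Euclidean norm, and an integer order $r$ means Lipschitz derivatives of order $r-1$. This norm dominates $\|h\|_\infty$ and $\|Dh\|_\infty$, where $Dh$ is the Jacobian.

An invertible affine change of $g$ can be absorbed by the scores and links. The estimand is therefore $V(g)=\operatorname{span}(1,g_1,\dots,g_K)$. We use the normalization and loss
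$$\mathcal G=\Big\{h:\ \|h\|_{C^r}\le M,\ \int h=0,\ \int hh^T=I_K\Big\},\qquad \rho(h,g)=\min_{O^TO=I_K}\|Oh-g\|_2 .$$

**(C1)** We have $g\in\mathcal G$, and the second largest singular value of $Dg(s)$ is at least $1/M$ for all $s\in\overline{\mathcal D}$.

**(C2)** The pairs $(\zeta_i,f_i)$ are i.i.d. with law $\Pi$, where $|\zeta_i|\le M$ and $\|f_i\|_{C^\beta}\le M$. Moreover, $\Pi\ge\Pi^\circ/M$ for some probability law $\Pi^\circ$ under which $\zeta$ has a density bounded by $M$ and
$$\Pi^\circ\big[|f'\{\zeta^Tg(s)\}|<t\big]\le Mt^{1/M}\qquad(s\in\overline{\mathcal D},\ t>0).$$

**(C3)** Given all $(\zeta_i,f_i)$, the pairs $(S_{ij},\epsilon_{ij})$ are independent, $S_{ij}$ is uniform on $\mathcal D$, $E(\epsilon_{ij}\mid S_{ij})=0$, and $\operatorname{var}(\epsilon_{ij}\mid S_{ij})\le M$.

Only the values of a link on the range of its index matter. The display in (C2) holds if $|f'|\ge1/M$ on that range, but monotonicity is not required. Links may depend on scores, and the score density need not be smooth. The error law may vary with subject and location, so binary and count responses are included.

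### 2.2 Identifiability

**Proposition 1.** *Assume (C1)–(C3) and $m\ge2K$. Consider a second model (1.1) satisfying (C3), with at most $K$ coefficient images $h\in C^1(\overline{\mathcal D})$ and any law of scores and uniformly bounded $C^1$ links. If both models give the same law for one subject's data, then $V(h)=V(g)$.*

Thus $K$ is also identified, as the smallest feasible number of components. The next result shows that the order of $2K$ and the restriction $d\ge2$ are both needed.

**Proposition 2.** *(a) Let $K\ge3$, $m\le K-2$, and let $M$ be sufficiently large. There are two models with binary responses that satisfy (C1)–(C3), have the same data law, and have different spaces $V(g)$.*

*(b) For $d=1$ and $K=2$, two different spaces $V(g)$ can generate the same law of complete noiseless curves, with smooth strictly monotone links and bounded score densities.*

## 3. Estimation Procedure

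We remove the link, the scores, and the noise in turn.

Let $\mathbb W$ be the space of arrays $w=(w_{ab})_{a<b\le d}$ with entries in $H_0^1(\mathcal D)$ and squared norm $\sum_{a<b}\|\nabla w_{ab}\|_2^2$. Put $(p\wedge q)_{ab}=p_aq_b-p_bq_a$ and
$$\{w,v\}=\sum_{a<b}(\partial_bw_{ab}\,\partial_av-\partial_aw_{ab}\,\partial_bv).$$
Integration by parts and approximation give, for $x,v\in C^1(\overline{\mathcal D})$,
$$\langle x,\{w,v\}\rangle=\int(\nabla x\wedge\nabla v)\cdot w=-\langle v,\{w,x\}\rangle.\tag{3.2}$$
The left side involves no derivative of $x$. It vanishes whenever $x$ is a $C^1$ function of $v$.

Let $\varphi_1,\varphi_2,\dots$ be the $L^2$-orthonormal Dirichlet eigenfunctions of $\mathcal D$. Placing $\varphi_k/\|\nabla\varphi_k\|_2$ in one entry of an array gives an orthonormal basis $w_1,w_2,\dots$ of $\mathbb W$, which we order by eigenvalue. For a candidate $h$, define
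$$a_j(h,x)=\big(\langle x,\{w_j,h_k\}\rangle\big)_{k\le K}\in\mathbb R^K .$$
By (3.2), $\zeta_i^Ta_j(g,x_i)=0$ for every $j$, whatever the link. Any $K$ of these vectors are therefore linearly dependent, whatever the scores. If $\zeta_i=0$, then $x_i$ is constant and the vectors are zero.

For $\mathbf j=(j_1,\dots,j_{2K})$, set
$$\Psi_{\mathbf j}(h;x^1,\dots,x^{2K})=2^{-(j_2+\dots+j_{2K})}\det\big[a_{j_1}(h,x^1),\dots,a_{j_K}(h,x^K)\big]\prod_{l>K}\langle x^l,\varphi_{j_l}\rangle.\tag{3.3}$$
The last $K$ factors prevent cancellation across subjects at a false candidate. Only $j_1$ is undamped, so the variance will be that of estimating a single function on $\mathcal D$.

Divide each subject's observations into $2K$ disjoint blocks of size $\lfloor m/(2K)\rfloor$. Let $\langle\widehat x_{il},v\rangle$ be the average of $Y_{ij}v(S_{ij})$ over block $l$. With $J=\lceil(nm)^{d/(2r+d)}\rceil$, define
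$$\widehat\Psi(h)=\Big(\frac1n\sum_{i=1}^n\Psi_{\mathbf j}(h;\widehat x_{i1},\dots,\widehat x_{i,2K})\Big)_{\mathbf j\in\{1,\dots,J\}^{2K}},\qquad \widehat g\in\arg\min_{h\in\mathcal G}\|\widehat\Psi(h)\|,\tag{3.4}$$
where $\|\cdot\|$ is the $\ell^2$ norm. Conditional independence of the blocks gives $E\widehat\Psi(g)=0$ exactly. A measurable minimizer exists because $\mathcal G$ is compact in $C^1$.

The global minimization can be replaced by convex steps. Let $h^{(0)}$ minimize $\|\widehat\Psi\|$ over a fixed finite $\varepsilon_0$-net of $\mathcal G$ in $L^2$. With a dot denoting the derivative in $h$, iterate
$$h^{(k+1)}\in\arg\min_{h\in\mathcal H}\big\|\widehat\Psi(h^{(k)})+\dot{\widehat\Psi}(h^{(k)})[h-h^{(k)}]\big\|,\tag{3.5}$$
where $\mathcal H=\{h:\|h\|_{C^r}\le2M,\ \int h=0,\ \int hh^{(0)T}=I_K\}$ is convex.

## 4. Asymptotic Properties

Write $\tau_{nm}=(nm)^{-r/(2r+d)}$.

**Theorem 1.** (Convergence rate) *Under (C1)–(C3), for all $n\ge1$, $m\ge2K$, and $t>0$,*
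$$\Pr\{\rho(\widehat g,g)>t\tau_{nm}\}\le Ct^{-2}+Ce^{-cn},\qquad E\rho^2(\widehat g,g)\le C\tau_{nm}^2+Ce^{-cn}.$$

**Theorem 2.** (Optimality) *For sufficiently large $M$ and all $n,m$,*
$$\inf_{\widetilde g}\sup\Pr\{\rho(\widetilde g,g)\ge c\tau_{nm}\}\ge c,$$
*where the supremum is over (C1)–(C3). This remains true when the scores are observed, all links are the identity, and the errors are standard normal.*

Hence, as $n\to\infty$, the minimax rate is that of Stone (1982) for $nm$ direct observations, along every sequence $m\ge2K$. Two cases illustrate the result.

1. If $m=2K$, no score or individual link can be estimated consistently, yet $V(g)$ is estimated at the rate $n^{-r/(2r+d)}$.
2. The exponent does not involve $\beta$. Links with barely more than one derivative do not slow the estimation of very smooth coefficient images.

**Theorem 3.** (Confidence set) *Let $0<\alpha<1$, $C_0=8K^2(K!)^2(2M^3)^{2K}$, and*
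$$\mathcal C_\alpha=\{h\in\mathcal G:\|\widehat\Psi(h)\|^2\le C_0J/(\alpha nm)\}.$$
*Under the conditions of Theorem 1, $\Pr(g\in\mathcal C_\alpha)\ge1-\alpha$ and, with $\sup\emptyset=0$,*
$$E\sup_{h\in\mathcal C_\alpha}\rho^2(h,g)\le C\tau_{nm}^2/\alpha+Ce^{-cn}.$$

**Proposition 3.** *There is an $\varepsilon_0>0$, independent of $n$ and $m$, such that Theorem 1 also holds for the orthonormalized output of $\lceil\log_2(nm)\rceil$ steps of (3.5).*

Two corollaries connect these results to the joint model of ZSZ.

**Corollary 1.** *Assume (C1), (C2), and $m\ge2K$.*

*(a) Suppose the mean image is $x_i+e_i$, with $|e_i|\le M$, and (C3) holds conditionally also on the $e_i$. Then the risk bound of Theorem 1 holds with the added term $Cn^{-1}\sum_iE\|e_i\|_2^2$.*

*(b) Suppose $\mathcal D=(0,1)^d$ and the locations in (C3) are replaced by a common regular grid of $m\ge C$ pixels. Let $\widehat x_{il}$ be piecewise polynomial interpolants of degree $\lceil r\rceil$ on $2K$ interleaved subgrids. Then the risk bound holds with the added term $Cm^{-2\min(r,\beta)/d}$.*

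Part (a) covers omitted components. It also covers a linear covariate term that is subtracted using an estimate from independent subjects.

Externally estimated scores, such as genetic principal component scores, select a basis of $V(g)$. Let the coefficient images on that scale be $g^\star=Ag$, with scores $\zeta_i^\star=A^{-T}\zeta_i$. Here $A$ is invertible and has Frobenius norm $|A|_F=1$. Given estimates $\widetilde\zeta_i$, let $\widehat A$ minimize
$$\widehat q(B)=\sum_{j\le J}\frac{2^{-j}}n\sum_{i=1}^n\prod_{l=1}^2\widetilde\zeta_i^TBa_j(\widehat g,\widehat x_{il})\quad\text{subject to }|B|_F=1.$$

**Corollary 2.** *Fix $(g,\Pi,A)$ and assume the conditions of Theorem 1, with (C3) holding conditionally also on the $\widetilde\zeta_i$. If these are uniformly bounded and $n^{-1}\sum_i|\widetilde\zeta_i-\zeta_i^\star|^2=O_p(b_n^2)$, then $\min_\pm\|\widehat A\widehat g\pm g^\star\|_2=O_p(\tau_{nm}+b_n)$ as $n\to\infty$.*

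## 5. Concluding Remarks

For a single index and fixed $K$, the coefficient space of an image model can be estimated optimally without estimating links or scores. The reason is geometric: the level sets of an image contain curves, and these determine $V(g)$.

Our constants come from compactness, so the results do not cover diverging $K$. They also do not cover multiple indices, spatially correlated errors, or one-dimensional domains with a common link. The procedure uses $K$, $r$, and $M$, and the constant in the confidence set is conservative. The exact identification threshold, which lies between $K-1$ and $2K$, remains open.

## Appendix A. Identification

Assume (C1) and (C2), and write $\eta_\zeta=\zeta^Tg$. Note that $g\in C^2$. "Generic" means outside the zero set of a nonzero polynomial.

Let $\|\cdot\|_{-k}$ be the norm dual to $H_0^k(\mathcal D)$. For $x\in C^1$ and $v\in L^2$, the right side of (3.2) defines the distribution $\nabla x\wedge\nabla v$. It also defines $a_j(h,x)$ for $h\in L^2$. Parseval's identity in $\mathbb W$ gives
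$$\sum_j|a_j(h,x)|^2\le C\min\big(\|\nabla x\|_\infty^2\|h\|_2^2,\ \|x\|_2^2\|Dh\|_\infty^2\big).\tag{A.1}$$
The $j$th Dirichlet eigenvalue is at least $cj^{2/d}$, by comparison with a cube. The middle expression in (3.2) therefore gives
$$\sum_{j>J}|a_j(h,x)|^2\le CJ^{-2/d}\|\nabla x\|_\infty^2\|Dh\|_2^2.\tag{A.2}$$

The first lemma adapts the elimination argument of the Darmois–Skitovich theorem (Kagan et al., 1973). The second differentiates twice in the latent variable, a device also used by Lyu and Fu (2022).

**Lemma 1.** *Let $\zeta\mapsto v_\zeta\in L^2(\mathcal D)$ be polynomial, with $\nabla\eta_\zeta\wedge\nabla v_\zeta=0$ for all $\zeta$. Then its coefficients are continuous, and $v_\zeta=Q(\zeta,\eta_\zeta)$ for generic $\zeta$, where $Q(\zeta,u)$ is a polynomial in $u$ with coefficients rational in $\zeta$.*

*Proof.* Let $p$ be the degree of the family and fix $s_0\in\mathcal D$. By (C1), there are $\zeta_0,z$ for which $\nabla\eta_{\zeta_0}(s_0)$ and $\nabla\eta_z(s_0)$ are independent. There is then a ball $U\ni s_0$ on which, for all $\zeta$ near $\zeta_0$, the pair $(y_1,y_2)=(\eta_\zeta,\eta_z)$ extends to $C^2$ coordinates $y$.

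In these coordinates the hypothesis gives, in distributions,
$$(t\partial_1-\partial_2)v_{\zeta+tz}=0\quad(t\in\mathbb R),\qquad \partial_av_\zeta=0\quad(a\ge2).$$
The $(p+1)$th difference in $t$ vanishes, so $v_\zeta$ is a linear combination of $v_{\zeta+tz}$, $t=1,\dots,p+1$. Applying $\prod_{t=1}^{p+1}(t\partial_1-\partial_2)$ yields $\partial_1^{p+1}v_\zeta=0$. Thus $v_\zeta$ is a polynomial of degree at most $p$ in $\eta_\zeta$ on $U$.

The coefficients of the family are linear combinations of these $v_\zeta$, so they are continuous on $U$. Lagrange interpolation at $p+1$ points with distinct values of $g$ gives $Q_U$ of the required form, with $v_\zeta(s)=Q_U\{\zeta,\zeta^Tg(s)\}$ for $s\in U$. For each $s$, this holds on an open set of $\zeta$, and hence as an identity of rational functions.

If two such balls overlap, $Q_U-Q_{U'}$ has infinitely many roots $\zeta^Tg(s)$ in the field $\mathbb R(\zeta)$, so it is zero. Connectedness of $\mathcal D$ completes the proof. ∎

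Below, $\partial_z$ is the derivative with respect to $\zeta$ in direction $z$. Subscripts on $Q$ denote partial derivatives.

**Lemma 2.** *Let $v_\zeta=Q(\zeta,\eta_\zeta)$ with $Q$ of the above form. Suppose that for generic $\zeta$ and every $z$, the function $\partial_z^2v_\zeta$ agrees on each level set of $\eta_\zeta$ with a member of $V(g)$. Then $Q$ is affine in $u$.*

*Proof.* Otherwise choose a generic $\zeta\neq0$ with $Q_{uu}(\zeta,\cdot)\not\equiv0$. Since $\eta_\zeta$ is nonconstant, there is an $s_0$ at which both $\nabla\eta_\zeta$ and $Q_{uu}(\zeta,\eta_\zeta)$ are nonzero. Let $\Gamma$ be a connected neighborhood of $s_0$ in its level hypersurface. In
$$\partial_z^2v_\zeta=Q_{zz}+2Q_{zu}\eta_z+Q_{uu}\eta_z^2,$$
the three coefficients are constant on $\Gamma$. Hence $\eta_z^2|_\Gamma\in V(g)|_\Gamma$ for every $z$, so $V(g)|_\Gamma$ is closed under squaring.

By (C1), some $\eta_z$ is nonconstant on $\Gamma$, and so takes infinitely many values there. Its powers $\eta_z^{2^k}$ are linearly independent. This contradicts $\dim V(g)<\infty$. ∎

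**Lemma 3.** *Let $\mathcal E\subset\mathbb R^K$ be a set that is not Lebesgue null.*

*(a) For generic $\zeta$, $\nabla\eta_\zeta\wedge\nabla\eta_z=0$ implies $z\in\mathbb R\zeta$.*

*(b) Let $\delta\in L^2(\mathcal D)^K$. If for each $\zeta\in\mathcal E$ there is a $\nu$ with $\nabla\eta_\zeta\wedge\nabla(\zeta^T\delta+\eta_\nu)=0$, then all components of $\delta$ lie in $V(g)$.*

*(c) Let $W\subset C^1(\overline{\mathcal D})$ be a linear space containing the constants, with $\dim W\le K+1$. If for each $\zeta\in\mathcal E$ some nonconstant $v\in W$ satisfies $\nabla\eta_\zeta\wedge\nabla v=0$, then $W=V(g)$.*

*Proof.* We use a consequence of Cramer's rule. If a matrix depends polynomially on $\zeta$, there are polynomial vectors that lie in its kernel for all $\zeta$ and span the kernel for generic $\zeta$. Each linear map below takes values in a fixed finite-dimensional space of distributions, so this applies. Also, $\mathcal E$ contains generic points.

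(a) Let $\nu(\zeta)$ be a polynomial kernel vector of $\nu\mapsto\nabla\eta_\zeta\wedge\nabla\eta_\nu$. Lemmas 1 and 2 apply to $v_\zeta=\eta_{\nu(\zeta)}$ and show that it is affine in $\eta_\zeta$. Thus $\nu(\zeta)\in\mathbb R\zeta$ generically.

(b) The map $(\lambda,\nu)\mapsto\nabla\eta_\zeta\wedge\nabla(\lambda\zeta^T\delta+\eta_\nu)$ has a polynomial kernel vector with $\lambda\not\equiv0$. Apply Lemma 1 and divide by $\lambda$ to get
$$\zeta^T\delta+\eta_{\nu(\zeta)/\lambda(\zeta)}=Q(\zeta,\eta_\zeta).$$
Second derivatives of the left side in $\zeta$ belong to $V(g)$. By Lemma 2, $\zeta^T\delta\in V(g)$ for generic $\zeta$, and hence for all $\zeta$.

(c) Let $W_0$ be the mean-zero functions in $W$. There is a nonzero polynomial family $v_\zeta\in W_0$ to which Lemma 1 applies. Fix a generic $\zeta$. Then $v_\zeta$ is nonconstant, so $Q_u(\zeta,\cdot)\not\equiv0$. Consider the linear map from $\mathbb R\times\zeta^\perp$ to $W_0$ given by
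$$(\lambda,z)\mapsto\lambda v_\zeta+\partial_zv_\zeta=\lambda Q+Q_z+Q_u\eta_z.\tag{A.3}$$
If the image is zero, taking the gradient and wedging with $\nabla\eta_\zeta$ gives $Q_u(\zeta,\eta_\zeta)\,\nabla\eta_\zeta\wedge\nabla\eta_z=0$. On the open set where $\nabla\eta_\zeta\wedge\nabla\eta_z\ne0$, the function $\eta_\zeta$ would then have nonzero gradient and only finitely many values. That set is therefore empty. Part (a) gives $z=0$, and then $\lambda=0$.

So (A.3) is injective, and it is onto because $\dim W_0\le K$. Its right side shows that every member of $W_0$ agrees on each level set of $\eta_\zeta$ with a member of $V(g)$. This includes $\partial_z^2v_\zeta$. By Lemma 2, $v_\zeta$ is a nonconstant affine function of $\eta_\zeta$. Hence $V(g)\subset W$, and comparing dimensions gives equality. ∎

Let $\mathcal X$ be the set of all $f(\zeta^Th)$ with $h\in\mathcal G$, $|\zeta|\le M$, and $\|f\|_{C^\beta}\le M$. It is compact in $C^1(\overline{\mathcal D})$. Let $P$ be the law of $x_i$, and put $\Psi_P(h)=\int\Psi(h;x,\dots,x)\,dP(x)$, with $\mathbf j$ ranging over $\mathbb N^{2K}$.

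Call a function on $\mathcal X$ *admissible* if it is a bounded pointwise limit of functions $x\mapsto\langle x,v\rangle$ with $v\in L^2$. By (A.1) and smooth approximation, the entries of $a_j(\delta,x)$ are admissible for $\delta\in L^2$. So is $\partial_ax(s_0)$ for $s_0\in\overline{\mathcal D}$, by averaging $\partial_ax$ against interior bumps approaching $s_0$.

**Lemma 4.** *(a) The following hold $\Pi^\circ$-almost surely. For every $v\in L^2$, $\nabla x\wedge\nabla v=0$ implies $\nabla\eta_\zeta\wedge\nabla v=0$. The vectors $a_j(g,x)$ span $\zeta^\perp$.*

*(b) Let $F$ be a finite sum of products of $K$ admissible functions. If $E\{F(x)\prod_{l\le K}\langle x,\varphi_{j_l}\rangle\}=0$ for all indices, then $F(x)=0$ almost surely.*

*(c) If $h\in C^1(\overline{\mathcal D})^K$, $\dim V(h)=K+1$, and $\Psi_P(h)=0$, then $V(h)=V(g)$.*

*Proof.* (a) By (C2) and Fubini's theorem, $\Pi^\circ$-almost surely $f'(\eta_\zeta)\ne0$ almost everywhere. Testing $\nabla x\wedge\nabla v=0$ against $q(\eta_\zeta)w$, with $q\in C^1$, gives
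$$\int v\,q(\eta_\zeta)f'(\eta_\zeta)\{w,\eta_\zeta\}=0.$$
This extends to continuous $q$. Take $q=f'/(f'^2+\varepsilon)$ and let $\varepsilon\downarrow0$ to obtain the first claim. A vector $z$ is orthogonal to all $a_j(g,x)$ exactly when $\nabla x\wedge\nabla\eta_z=0$. Lemma 3(a) now gives the second claim.

(b) By linearity and dominated convergence, each factor $\langle x,\varphi_{j_l}\rangle$ may be replaced by any admissible function. Hence $EF^2=0$.

(c) By (b), almost surely all determinants formed from the $a_j(h,x)$ vanish. So $\nabla x\wedge\nabla(z^Th)=0$ for some $z\ne0$ depending on $x$. Since $\Pi^\circ\ll\Pi$, part (a) and Lemma 3(c) apply. ∎

**Proof of Proposition 1.** Choose $\widetilde h\in C^1(\overline{\mathcal D})^K$ with $V(h)\subset V(\widetilde h)$ and $\dim V(\widetilde h)=K+1$. Each coordinate of $\Psi_P(\widetilde h)$ is the expectation of a statistic of $2K$ observations. That expectation is zero under the second model, so $V(\widetilde h)=V(g)$ by Lemma 4(c). If $\dim V(h)\le K$, we could have included in $\widetilde h$ a function outside $V(g)$, a contradiction. ∎

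**Proof of Proposition 2.** (a) It suffices to take $m=K-2$. Write $t,y$ for the first two coordinates of $s$, and put
$$h=(t,\dots,t^m,y)^T,\qquad g^{(a)}=(h^T,t^{m+a})^T,\quad a=1,2.$$
Both Jacobians have rank two, and the spans differ. For responses in $\{-1,1\}$, the data law is determined by the moment functions $E\prod_{j\le k}x(s_j)$, $k\le m$.

Let $\Pi_a$ have link $e^u/3$ and scores uniform on a ball so small that $|\zeta^Tg^{(a)}|\le1$. Its $k$th moment function is $3^{-k}E\exp\{\zeta^T\sum_jg^{(a)}(s_j)\}$. For $k\le m$, Newton's identities express $\sum_jt_j^{m+a}$ as a polynomial in the first $m$ power sums. The $k$th moment function under $\Pi_1$ minus that under $\Pi_2$ is therefore $F_k\{\sum_jh(s_j)\}$ for a smooth $F_k$. After a cutoff and periodization, on the relevant compact set,
$$F_k(p)=\sum_\xi c_{k\xi}\cos(\xi^Tp+\vartheta_{k\xi}),$$
where $\xi$ ranges over a lattice and the coefficients decay faster than any power.

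Put $N_\xi=1+|\xi|$. For $\lambda\in[0,1]$, the image $\lambda N_\xi^{-\beta}\cos(\xi^Th+\theta)$ belongs to both models. Its score is $(\xi^T/N_\xi,0)^T$, and its link has uniformly bounded $C^\beta$ norm. Choose finitely supported signed measures $\mu_k$ on $[0,1]$ with $\int\lambda^l\,d\mu_k=1\{l=k\}$ for $0\le l\le m$. Give these score–link pairs the signed weights
$$2^kN_\xi^{k\beta}c_{k\xi}\cos(k\theta-\vartheta_{k\xi})\,\frac{d\theta}{2\pi}\,\mu_k(d\lambda),$$
and sum over $\xi$ and $1\le k\le m$. The result is a finite signed measure $\sigma$ of total mass zero. Since
$$\int_0^{2\pi}\prod_{j\le k}\cos(u_j+\theta)\cos(k\theta-\vartheta)\frac{d\theta}{2\pi}=2^{-k}\cos\Big(\sum_ju_j+\vartheta\Big),$$
its $k$th moment function is $F_k\{\sum_jh(s_j)\}$.

Thus $\Pi_1+\sigma^-$ and $\Pi_2+\sigma^+$ have equal mass and equal moment functions through order $m$. Normalize them to probability laws. Then center and orthonormalize $g^{(a)}$, absorbing the change into the scores and links. Conditions (C1)–(C3) hold for large $M$, with $\Pi_a$ in the role of $\Pi^\circ$.

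(b) On $(-1/2,1/2)$, let $x(s)=\lambda(s-\theta)^2$, with $(\lambda,\theta)$ uniform on $[1,2]\times[-1/2,1/2]$. This curve is generated by $(s,s^2)$, with score $(-2\lambda\theta,\lambda)$ and link $u+\lambda\theta^2$. It is also generated by $(\cos s,\sin s)$, with score $\lambda(\cos\theta,\sin\theta)$ and link $\lambda\arccos^2(u/\lambda)$. The latter link is strictly decreasing and extends smoothly through $u=\lambda$, where its derivative is $-2$. ∎

## Appendix B. Stability

Extend $\Psi$ to a multilinear form in $(h^1,\dots,h^K)$ by placing $h^l$ in column $l$ of (3.3). Let $W_1$ be the Wasserstein distance on $(\mathcal X,\|\cdot\|_{C^1})$. By (A.1), for any laws $P,P'$ on $\mathcal X$,
$$\|\Psi_P(h^1,\dots,h^K)\|\le C\prod_l\|h^l\|_2,\qquad \|(\Psi_P-\Psi_{P'})(h^1,\dots,h^K)\|\le CW_1(P,P')\prod_l\|h^l\|_2.\tag{B.1}$$
Write $\delta^\perp$ for the componentwise residual of $\delta$ after projection on $V(g)$. For any matrix $B$ and vector $b$, we have $\Psi_P(Bg+b)=\det(B)\Psi_P(g)=0$. Hence $\dot\Psi_P(g)[\delta]$ depends only on $\delta^\perp$.

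We use Nečas' inequality (Nečas, 1966; Amrouche and Girault, 1994). On a bounded Lipschitz domain, for $k=0,1$ and $v\in H^{-k}$, with $H^0=L^2$,
$$\|v\|_{-k}\le C(\|\nabla v\|_{-k-1}+\|v\|_{-k-1}).\tag{B.2}$$

**Lemma 5.** *For each $(g,\Pi)$ satisfying (C1) and (C2), there is a $\kappa>0$ such that $\|\dot\Psi_P(g)[\delta]\|\ge\kappa\|\delta^\perp\|_2$ for all $\delta\in L^2(\mathcal D)^K$.*

*Proof.* Otherwise there are $\delta_n=\delta_n^\perp$ with $\|\delta_n\|_2=1$ and $\dot\Psi_P(g)[\delta_n]\to0$. Pass to a weak limit $\delta=\delta^\perp$. We show that $\delta=0$ and that the convergence is strong, which is a contradiction. Constants in this proof may depend on $(g,\Pi)$ and on the point $s_0$ below.

For $\gamma=(j_2,\dots,j_{2K})$, define $R_\gamma(x)\in\mathbb R^K$ and $I_\gamma(x)$ by
$$a^TR_\gamma(x)=\det[a,a_{j_2}(g,x),\dots,a_{j_K}(g,x)],\qquad I_\gamma(x)=\prod_{l>K}\langle x,\varphi_{j_l}\rangle.$$
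By Lemma 4(a), $\Pi^\circ$-almost surely some $R_\gamma(x)$ is a nonzero multiple of $\zeta$.

*Step 1: the weak limit is zero.* We have $\dot\Psi_P(g)[\delta]=0$. By Lemma 4(b), almost surely the derivative of every determinant vanishes:
$$a_{j_1}(\delta,x)^TR_\gamma(x)+a_{j_1}(g,x)^T\dot R_\gamma(x)=0\quad\text{for all }j_1,\gamma.$$
Here $\dot R_\gamma$ is the derivative in direction $\delta$, and it does not depend on $j_1$. Choosing $\gamma$ as above gives $\nabla x\wedge\nabla(\zeta^T\delta+\eta_\nu)=0$ for some $\nu$. Lemmas 4(a) and 3(b) give $\delta^\perp=0$.

*Step 2: reduction to a differential system.* Put $z_\gamma(s)=E\{x(s)I_\gamma(x)R_\gamma(x)\}$, which belongs to $C^1(\overline{\mathcal D})^K$. Define
$$L_\gamma v=\sum_k\nabla z_{\gamma k}\wedge\nabla v_k.$$
Fix $\gamma$ and let $j_1$ vary. The term of $\dot\Psi_P(g)[\delta_n]$ with $\delta_n$ in the first column has norm $2^{-(j_2+\dots+j_{2K})}\|L_\gamma\delta_n\|_{-1}$. The term with $\delta_n$ in column $l\ge2$ has norm at most $CE|a_{j_l}(\delta_n,x)|$. This tends to zero by weak convergence and dominated convergence. Hence
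$$\|L_\gamma\delta_n\|_{-1}\to0\quad\text{for every }\gamma.\tag{B.3}$$

*Step 3: frozen coefficients.* Fix $s_0\in\overline{\mathcal D}$ and put $A=Dg(s_0)$. For a $K\times d$ matrix $B$ with rows $B_k$, let
$$\sigma_\gamma(B)=\sum_k\nabla z_{\gamma k}(s_0)\wedge B_k=E\{I_\gamma(x)\,\nabla x(s_0)\wedge B^TR_\gamma(x)\}.$$
Suppose all $\sigma_\gamma(B)$ vanish. Lemma 4(b) gives $\nabla x(s_0)\wedge B^TR_\gamma(x)=0$ almost surely. Under $\Pi^\circ$, the vector $\nabla x(s_0)$ equals $A^T\zeta$ times a nonzero scalar. Thus $A^T\zeta\wedge B^T\zeta=0$ on a nonnull set, and hence identically:
$$(A^T\zeta)_a(B^T\zeta)_b=(A^T\zeta)_b(B^T\zeta)_a\quad\text{for all }a,b.$$
Choose $a,b$ for which the linear forms $(A^T\zeta)_a$ and $(A^T\zeta)_b$ are independent. Unique factorization gives $(B^T\zeta)_a=\lambda(A^T\zeta)_a$. Varying $b$ then gives $B=\lambda A$.

By finite dimensionality, finitely many $\gamma$ already have common kernel contained in $\mathbb RA$. Fix such a collection. For $v\in L^2(\mathcal D)^K$, put $N(v)=\sum_\gamma\|\sigma_\gamma(Dv)\|_{-1}$. Project the matrix $Dv$ orthogonally on $A$ to write $Dv=\lambda A+H$, with $\lambda\in H^{-1}$. Then $H$ is a fixed linear function of the $\sigma_\gamma(Dv)$, so $\|H\|_{-1}\le CN(v)$.

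The rows of $Dv$ are curl-free, so $\nabla\lambda\wedge A_k=-\nabla\wedge H_k$. Since $A$ has two independent rows, the map $p\mapsto(p\wedge A_k)_k$ is injective. Therefore $\|\nabla\lambda\|_{-2}\le CN(v)$. Also $\|\lambda\|_{-2}\le C\|v\|_{-1}$. Applying (B.2) first to $\lambda$ and then to $v$ gives
$$\|v\|_2\le C\{N(v)+\|v\|_{-1}\}.\tag{B.4}$$

*Step 4: localization.* Let $\chi$ be smooth, supported in a ball $U$ about $s_0$, and equal to one near $s_0$. Put $v_n=\chi\delta_n$. By (3.2),
$$\|\sigma_\gamma(Dv_n)-L_\gamma v_n\|_{-1}\le C\sup_{U\cap\mathcal D}|Dz_\gamma-Dz_\gamma(s_0)|\,\|v_n\|_2.$$
The difference $L_\gamma v_n-\chi L_\gamma\delta_n$ is a fixed bounded matrix function times $\delta_n$. Both this difference and $v_n$ tend weakly to zero in $L^2$, and hence strongly in $H^{-1}$.

For sufficiently small $U$, (B.3) and (B.4) now give $\|v_n\|_2\le\|v_n\|_2/2+o(1)$. So $\delta_n\to0$ in $L^2$ near $s_0$. A finite cover of $\overline{\mathcal D}$ gives $\|\delta_n\|_2\to0$. ∎

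**Lemma 6.** *Let $P_n$ be the empirical law of $x_1,\dots,x_n$. Uniformly over (C1) and (C2), there is an event $\Omega_n$ of probability at least $1-Ce^{-cn}$ on which*
$$\|\dot\Psi_{P_n}(g)[\delta]\|\ge c\|\delta^\perp\|_2\quad(\delta\in L^2),\qquad \|\Psi_{P_n}(h)\|\ge c\rho(h,g)\quad(h\in\mathcal G).\tag{B.5}$$

*Proof.* We first prove (B.5) for $P$. Give $g$, and the links restricted to $[-M^2,M^2]$, the $C^1$ topology. Give $\Pi$ the weak topology. The pairs $(g,\Pi)$ satisfying (C1) and (C2) form a compact set, by the Arzelà–Ascoli and portmanteau theorems.

By (B.1), the quantity
$$\inf_{\|\delta\|_2=1}\big\{\|\dot\Psi_P(g)[\delta]\|+\|\delta-\delta^\perp\|_2\big\}$$
is continuous on this set. It is positive by Lemma 5. This proves the first inequality with a uniform constant.

For the second, rotate $h$ so that $\delta=h-g$ has norm $\rho(h,g)$. Rotation does not change $\|\Psi_P(h)\|$. Now $\int hg^T$ is symmetric, so orthonormality gives $\int\delta g^T=-\frac12\int\delta\delta^T$. Hence $\|\delta-\delta^\perp\|_2\le\|\delta\|_2^2/2$, and (B.1) gives
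$$\|\Psi_P(h)\|\ge c\|\delta\|_2-C\|\delta\|_2^2.$$
This handles $\rho(h,g)\le\rho_0$ for a small constant $\rho_0$. On the compact set of triples $(g,\Pi,h)$ with $\rho(h,g)\ge\rho_0$, the function $\|\Psi_P(h)\|$ is continuous. It is positive by Lemma 4(c), and hence bounded below.

Both $\Psi_P$ and $\Psi_{P_n}$ vanish at every $Bg+b$. By (B.1), the inequalities therefore pass to $P_n$ on $\Omega_n=\{W_1(P_n,P)\le\varepsilon\}$, for a small constant $\varepsilon$. Partition $\mathcal X$ into finitely many cells of diameter at most $\varepsilon/2$. Hoeffding's inequality for the cell frequencies gives $\Pr(\Omega_n^c)\le Ce^{-cn}$. ∎

## Appendix C. Proofs for Section 4

Let $T_J$ retain the coordinates $\mathbf j\in\{1,\dots,J\}^{2K}$, and define
$$\Xi=\sup_{\|h^l\|_{C^r}\le1,\ l\le K}\|(\widehat\Psi-T_J\Psi_{P_n})(h^1,\dots,h^K)\|.$$

**Lemma 7.** *Suppose that, given the subjects, the $\widehat x_{il}$ are independent and*
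$$E\langle\widehat x_{il},v\rangle=\langle\bar x_{il},v\rangle,\qquad\|\bar x_{il}\|_2\le C,\qquad\operatorname{var}\langle\widehat x_{il},v\rangle\le C\|v\|_2^2/m.$$
*Then, conditionally, $E\Xi^2\le C\{J/(nm)+b^2\}$, where $b^2=n^{-1}\sum_{i,l}\|\bar x_{il}-x_i\|_2^2$.*

*Proof.* Replacing the arguments $\bar x_{il}$ by $x_i$ one at a time, and using the second bound in (A.1), bounds the bias by $Cb$ uniformly.

Apart from its weight, each coordinate of a subject's contribution is a sum of $K!$ products of independent factors. For independent $U_l$,
$$\operatorname{var}\Big(\prod_lU_l\Big)\le\sum_l\operatorname{var}(U_l)\prod_{k\ne l}EU_k^2.\tag{C.1}$$
The squared weights of the retained coordinates sum to at most $J$. So, for fixed arguments,
$$E\|(\widehat\Psi-E\widehat\Psi)(h^1,\dots,h^K)\|^2\le\frac{CJ}{nm}\prod_l\|Dh^l\|_\infty^2.\tag{C.2}$$

Choose $1+d/2<r'<r$. Let $(\psi_k)$ be the $\mathbb R^K$-valued trigonometric orthonormal basis of $H^{r'}$ on a torus containing $\mathcal D$. Then $\sum_k\|D\psi_k\|_\infty^2<\infty$. After extension and cutoff, each $h$ in the unit Hölder ball equals $\sum_kc_k\psi_k$, with $\sum_kc_k^2\le C$ and convergence in $C^1$. By Cauchy–Schwarz, the squared supremum of the centered form is at most
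$$C\sum_{k_1,\dots,k_K}\|(\widehat\Psi-E\widehat\Psi)(\psi_{k_1},\dots,\psi_{k_K})\|^2.$$
Apply (C.2) to each term. ∎

We also need two deterministic bounds. By (A.1), (A.2), and the geometric weights,
$$\|(I-T_J)\Psi_{P_n}(h^1,\dots,h^K)\|\le CJ^{-1/d}\prod_l\|h^l\|_{H^1}.\tag{C.3}$$
For $\|\delta\|_{C^r}\le4M$ and any $\varepsilon>0$,
$$J^{-1/d}\|\delta\|_{H^1}\le\varepsilon\|\delta\|_2+C_\varepsilon J^{-r/d}.\tag{C.4}$$
To prove (C.4), put $k=\lceil r\rceil$ and smooth an extension of $\delta$ with a kernel of order $k$ and width $\ell\le1$. The result $v$ satisfies
$$\|\delta-v\|_2\le C\ell^r,\qquad\|\delta-v\|_{H^1}\le C\ell^{r-1},\qquad\|v\|_{H^k}\le C\ell^{r-k}.$$
The interpolation inequality $\|v\|_{H^1}\le C(\ell^{-1}\|v\|_2+\ell^{k-1}\|v\|_{H^k})$ (Adams and Fournier, 2003, Theorem 5.2) gives $\|\delta\|_{H^1}\le C(\ell^{-1}\|\delta\|_2+\ell^{r-1})$. This bound is trivial for $\ell>1$. Take $\ell$ to be a large multiple of $J^{-1/d}$.

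**Proof of Theorem 1.** Put $\Delta=\Xi+J^{-r/d}$. Under (C3), Lemma 7 applies with $b=0$, so $E\Delta^2\le C\tau_{nm}^2$.

Let $h\in\mathcal G$ be rotated so that $\|h-g\|_2=\rho(h,g)$. On $\Omega_n$, combine (B.5) with (C.3), applied to the telescoped difference $\Psi_{P_n}(h)-\Psi_{P_n}(g)$. Since $\Psi_{P_n}(g)=0$, this gives
$$c\rho(h,g)\le\|\widehat\Psi(h)\|+C\Xi+CJ^{-1/d}\|h-g\|_{H^1}.$$
Using (C.4) with small $\varepsilon$, we obtain
$$\rho(h,g)\le C\{\|\widehat\Psi(h)\|+\Delta\}\quad\text{for all }h\in\mathcal G.\tag{C.5}$$
Now $\|\widehat\Psi(\widehat g)\|\le\|\widehat\Psi(g)\|\le C\Xi$, so $\rho(\widehat g,g)\le C\Delta$ on $\Omega_n$. Markov's inequality and $\rho\le2\sqrt K$ give both claims. ∎

**Proof of Theorem 2.** Let $g^0$ be a centered orthonormal version of $(t,\dots,t^{K-1},y)^T$, where $t,y$ are the first two coordinates. Take scores uniform on the unit ball. Fix a nonzero smooth bump $\psi$ orthogonal to all polynomials of degree less than $K$. Put $\ell=c_0(nm)^{-1/(2r+d)}$. Choose $L\asymp\ell^{-d}$ disjointly supported functions $\psi_k(s)=\ell^r\psi\{(s-s_k)/\ell\}$ in $\mathcal D$.

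For $\omega\in\{-1,1\}^L$, replace $g_1^0$ by
$$g_1^\omega=\Big(g_1^0+\sum_k\omega_k\psi_k\Big)\Big/\Big(1+\sum_k\|\psi_k\|_2^2\Big)^{1/2}.$$
For small $c_0$ and large $M$, all conditions hold. The matrix $\int g^\omega g^{\omega'T}$ is diagonal and positive, so $\rho(g^\omega,g^{\omega'})=\|g^\omega-g^{\omega'}\|_2$.

The Varshamov–Gilbert lemma supplies $2^{L/8}$ alternatives separated by $c\ell^r$. With scores observed, their pairwise Kullback–Leibler divergences are at most $Cnm\ell^{2r}\le Cc_0^{2r+d}L$. For small $c_0$, Fano's inequality gives the result (Tsybakov, 2009, Chapter 2). ∎

**Proof of Theorem 3.** Condition on the subjects. The second moment of $\langle\widehat x_{il},v\rangle$ is at most $2M^2\|v\|_2^2$. Its variance is at most $8KM^2\|v\|_2^2/m$, because each block has at least $m/(4K)$ observations. Also $\|\{w_j,g_k\}\|_2\le M$. Since $\widehat\Psi(g)$ is centered, (C.1) gives $E\|\widehat\Psi(g)\|^2\le C_0J/(nm)$. Markov's inequality proves coverage, and (C.5) proves the radius bound. ∎

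**Proof of Proposition 3.** Work on $\Omega_n\cap\{\Delta\le\varepsilon_0\}$. Until the last paragraph, constants do not depend on $\varepsilon_0$. The net point nearest to $g$ has criterion at most $C\varepsilon_0$. By (C.5), after rotating $g$ and the scores, $\|h^{(0)}-g\|_2\le C\varepsilon_0$.

For small $\varepsilon_0$, the function $\bar g=(\int gh^{(0)T})^{-1}g$ belongs to $\mathcal H$ and lies within $C\varepsilon_0$ of $g$. It satisfies $\Psi_{P_n}(\bar g)=0$. Put $t_k=\|h^{(k)}-\bar g\|_2$ and $\delta=h^{(k+1)}-\bar g$. By (B.1), the objective in (3.5) at $\bar g$ is at most $C(t_k^2+\Xi)$. The same bound holds at the minimizer. Subtracting the two vectors gives
$$\|T_J\dot\Psi_{P_n}(h^{(k)})[\delta]\|\le C(t_k^2+\Xi).$$
The components of $\delta$ are orthogonal to $V(h^{(0)})$, so $\|\delta^\perp\|_2\ge\|\delta\|_2/2$. While $t_k$ is below a small constant, (B.1) and (B.5) give $\|\dot\Psi_{P_n}(h^{(k)})[\delta]\|\ge c\|\delta\|_2$. Then (C.3) and (C.4) yield $t_{k+1}\le C(t_k^2+\Delta)$.

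For small $\varepsilon_0$, induction gives $t_k\le C\varepsilon_0$ and $t_{k+1}\le t_k/2+C\Delta$ for all $k$. The final error is thus at most $C\Delta$. The orthonormalization $h\mapsto(\int hh^T)^{-1/2}h$ is Lipschitz on $\mathcal H$, where $\int hh^T\succeq I_K$, and it maps $\bar g$ to a rotation of $g$.

If $\Delta>\varepsilon_0$, the loss is at most $2\sqrt K\Delta/\varepsilon_0$. So the loss is at most $C\Delta$ throughout $\Omega_n$, as in Theorem 1. ∎

**Proof of Corollary 1.** Only the application of Lemma 7 changes. In (a), $\bar x_{il}=x_i+e_i$. In (b), split the grid by its first index modulo $2K$. The interpolation basis functions $B_j$ are uniformly bounded, and their supports have volume $O(1/m)$ and bounded overlap. Hence
$$\operatorname{var}\langle\widehat x_{il},v\rangle\le M\sum_j\langle B_j,v\rangle^2\le C\|v\|_2^2/m.$$
The images $x_i$ are bounded in $C^{\min(r,\beta)}$, so $b\le Cm^{-\min(r,\beta)/d}$. ∎

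**Proof of Corollary 2.** The product $\widehat A\widehat g$ is unchanged by rotating $\widehat g$, so assume $\|\widehat g-g\|_2=O_p(\tau_{nm})$. The quadratic form
$$q_n(B)=\sum_{j\le J}\frac{2^{-j}}n\sum_i\{\zeta_i^{\star T}Ba_j(g,x_i)\}^2$$
is nonnegative and vanishes at $A$. It converges in probability to a form $q$. By Lemma 4(a), $q(B)=0$ forces $B^T\zeta^\star\wedge A^T\zeta^\star=0$ on a nonnull set. The factorization argument in Step 3 of Lemma 5 gives $B\in\mathbb RA$. So the second smallest eigenvalue of $q_n$ is bounded away from zero with probability tending to one.

The proof of Lemma 7, with two factors and summable weights, shows that replacing $\widehat x_{il}$ by $x_i$ changes $\widehat q$ by $O_p\{(nm)^{-1/2}\}$. This holds uniformly over the value of $\widehat g$ in $\mathcal G$. By (A.1), it follows that $\widehat q-q_n$ has norm $O_p(\tau_{nm}+b_n)$. Perturbation of a simple eigenvector with a positive spectral gap gives $\min_\pm|\widehat A\pm A|_F=O_p(\tau_{nm}+b_n)$, which proves the claim. ∎

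## References

Adams, R. A. and J. J. F. Fournier (2003). *Sobolev Spaces* (2nd ed.). Academic Press.

Amrouche, C. and V. Girault (1994). Decomposition of vector spaces and application to the Stokes problem in arbitrary dimension. *Czechoslovak Mathematical Journal* 44, 109–140.

Bonhomme, S. (2012). Functional differencing. *Econometrica* 80, 1337–1385.

Bonhomme, S., K. Jochmans, and M. Weidner (2026). A Neyman-orthogonalization approach to the incidental parameter problem in likelihood models. arXiv:2412.10304.

Chen, M., I. Fernández-Val, and M. Weidner (2021). Nonlinear factor models for network and panel data. *Journal of Econometrics* 220, 296–324.

Haber, E. and J. Modersitzki (2006). Intensity gradient based registration and fusion of multi-modal images. In *Proceedings of MICCAI 2006*.

Hall, P., H.-G. Müller, and J.-L. Wang (2006). Properties of principal component methods for functional and longitudinal data analysis. *Annals of Statistics* 34, 1493–1517.

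Hartley, R. and F. Schaffalitzky (2009). Reconstruction from projections using Grassmann tensors. *International Journal of Computer Vision* 83, 274–293.

Huang, C. and Y. Gu (2026). From good starts to optimal inference: Generalized latent factor models with missing data. arXiv:2609.11740.

Kagan, A. M., Yu. V. Linnik, and C. R. Rao (1973). *Characterization Problems in Mathematical Statistics*. Wiley.

Lyu, Q. and X. Fu (2022). Provable subspace identification under post-nonlinear mixtures. arXiv:2210.07532.

Nečas, J. (1966). Sur les normes équivalentes dans $W_p^{(k)}(\Omega)$ et sur la coercitivité des formes formellement positives. In *Équations aux Dérivées Partielles*. Presses de l'Université de Montréal.

Neyman, J. and E. L. Scott (1948). Consistent estimates based on partially consistent observations. *Econometrica* 16, 1–32.

Nyúl, L. G. and J. K. Udupa (1999). On standardizing the MR image intensity scale. *Magnetic Resonance in Medicine* 42, 1072–1081.

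Stoker, T. M. (1986). Consistent estimation of scaled coefficients. *Econometrica* 54, 1461–1481.

Stone, C. J. (1982). Optimal global rates of convergence for nonparametric regression. *Annals of Statistics* 10, 1040–1053.

Tsybakov, A. B. (2009). *Introduction to Nonparametric Estimation*. Springer.

Tzimiropoulos, G., S. Zafeiriou, and M. Pantic (2012). Subspace learning from image gradient orientations. *IEEE Transactions on Pattern Analysis and Machine Intelligence* 34, 2454–2466.

Wang, X., Y. Zhang, and J. Q. Shi. Identification and estimation of general nonlinear structured latent factor model for functional data. *Statistica Sinica*, doi:10.5705/ss.202025.0148.

Yan, S. and F. Yao (2026). Functional principal component analysis: Minimax optimality from sparse to dense designs and beyond. arXiv:2611.24228.

Zhong, Q., X. Song, and H. Zhu. Functional joint models for imaging genetic data. *Statistica Sinica*, doi:10.5705/ss.202023.0152.
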